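\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sec}{\mathrm{Sec}}

\title{The Learning-Security Tradeoff for Arbitrary Monitors:\\ A Junta Theorem for Independent Finite-Precision Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-agent systems learn about their environment from the reports of their members.
Helm, Priebe and Duderstadt showed that adaptive control charts miss agents that defect slowly, and conjectured that every monitor that tolerates learning has this weakness.
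In this paper, we determine when the conjecture holds for systems with outputs of bounded dimension and independent inputs whose possible values have probabilities bounded below.
Our main result is an erasure theorem.
An online adversary that sees past inputs and controls each report with probability $\eps$ can make the output of any such system nearly independent of all but boundedly many true inputs.
The reports keep exactly their honest distribution, and the bound does not depend on the system or the horizon.
As $\eps\to0$, the best risk that any system and monitor can guarantee on a family of tasks is therefore the best risk attainable from boundedly many fixed inputs, even with a bounded number of ground-truth audits.
The same condition decides whether given systems with boundedly many agents can be protected from a single sleeper.
At fixed accuracy, the number of inputs that can be used securely is $2^{2^{\Theta(1/\eps)}}$.
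\end{abstract}

\section{Introduction}

A monitor for a multi-agent system is a procedure that watches what the agents say and decides whether to raise an alarm.
For example, consider a swarm of assistants that post their observations to a shared board and update a common forecast from the posts.
The forecast is supposed to move, so the monitor cannot treat movement as evidence of an attack.
An agent that misreports one observation in a thousand also moves the forecast.

\citet{helm} study this tension for control charts.
They find that a fixed chart raises alarms when the agents learn, and prove that an adaptive chart can be evaded by sleeper agents that defect slowly enough.
They conjecture that, under suitable regularity conditions, no monitor both tolerates learning and stops every adversary.
They also conjecture that each particular adversary can be caught by some monitor.

The first conjecture is immediate if the adversary may lie all the time, since it can report a fictional environment.
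Against slow adversaries it is false for some systems: one that uses only the latest observation is wrong only when that observation is misreported.
The question is thus which kinds of learning can be protected from slow defection.
We answer it for systems driven by independent inputs of bounded precision, with outputs of bounded dimension, and for sleepers that see the past and choose what to report when they defect.
What can be protected is exactly what can be approximated by a \emph{junta}, a function of boundedly many fixed inputs.

Within this model we make three contributions:
\begin{enumerate}
\item \textbf{Covert erasure.} For every system, a slow sleeper with access to all reports can erase what the system learns from all but boundedly many inputs. The attack does not change the distribution of the reports (Theorem~\ref{thm:erasure}).
\item \textbf{The tradeoff for arbitrary monitors.} We identify the optimal secure risk in the limit of slow defection. One sleeper, depending only on the task, enforces the lower bound against all systems and monitors (Theorem~\ref{thm:tradeoff}). We also characterize the systems that can be protected from a single defecting agent (Theorem~\ref{thm:single}).
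\item \textbf{The limit on secure memory.} Our bound on the number of inputs is doubly exponential in the inverse defection rate. We construct a secure system showing that this growth is necessary (Theorem~\ref{thm:optimal}).
\end{enumerate}

\section{Related Work}

\paragraph{Stealthy agents and their monitors.}
The evasion theorem of \citet{helm} concerns a windowed Shewhart chart and assumes that displacement is proportional to the number of defections.
\citet{anand} bound the damage that one insider can do to a robot survey guarded by specified detectors.
\citet{manoharan} allow arbitrary monitors and show that degradation scales as the square root of a small divergence budget.
Their monitor sees the true inputs, and the degradation vanishes at zero divergence.
Our monitor sees reports, and all of our attacks have zero divergence.
In control theory, attacks that evade every detector are known for linear Gaussian plants \citep{bai} and for nonlinear plants under incremental stability and instability conditions \citep{khazraei}.
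We place no conditions on the dynamics.

\paragraph{Online tampering.}
Our sleepers follow the $p$-tampering model \citep{austrin,mahloujifar}, which is closely related to Santha--Vazirani sources \citep{santha}.
Attacks in that literature bias the mean of a function, and online transport moves a product measure to a prescribed target \citep{beigi}.
Biasing the output changes what a monitor sees.
We keep its distribution fixed and attack its dependence on the truth.
Our basic step steers toward a secret that averages out, as in the splitting lemma of \citet{aumann} and the insider trading model of \citet{kyle}.
Proposition~\ref{prop:dictate} combines this step with the Laplace mechanism \citep{dwork} and the observation of \citet{mcgregor} that conditioning on a private release yields a Santha--Vazirani source.

\paragraph{Junta theorems.}
Boolean functions are close to juntas if they have small total influence \citep{friedgut} or are much less sensitive to independent noise than majority is \citep{bourgain}.
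\citet{austin} proves an analogue for $\ell^\infty$-Lipschitz functions.
Stability under independent noise \citep{bks} does not suffice, as majority shows.
\citet{chattopadhyay} develop a notion of influence for online adversaries and use it to bias functions.
Our proof uses an energy argument in the style of \citet{frieze} and a tree of heavy Fourier weights in the style of \citet{goldreich} and \citet{kushilevitz}.
We know of no earlier junta theorem for online perturbations that preserve the input distribution.

\section{Methods}\label{sec:methods}

We model an attack as a change in what agents report about the environment.

\paragraph{Setting.}
The environment produces inputs $X=(X_1,\dots,X_T)$ with law $\mu$.
The times are partitioned into sets $I_1,\dots,I_N$, and agent $n$ receives the inputs at times in $I_n$.
The receiving agent publicly reports a value $X'_t$ in the support of $X_t$.
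On an honest run, $X'=X$.
Apart from their reports, all agents follow the honest protocol, so their messages, memories and responses are computed from $X'$.

A \emph{system} is a function $f$ from reports to the unit ball of $\mathbb{R}^c$.
For instance, $f(X')$ may be the final iso-mirror position of \citet{helm}, rescaled, with the agents' sampling randomness counted among the inputs.
Then $|f(X')-f(X)|$ is the displacement from the honest counterfactual.
A randomized protocol with $c$ possible outputs also defines a system, by taking $f(x)$ to be its vector of output probabilities.
We write $|\cdot|$ for the Euclidean norm, $\|h\|^2=\E|h(X)|^2$, and $X_J=(X_t)_{t\in J}$.

\subsection{Sleepers}

\begin{definition}[Sleeper]
A \emph{sleeper} with rate $\eps$ and access $I\subseteq[T]$ has a private seed and coins $B_t\sim\mathrm{Bernoulli}(\eps)$ for $t\in I$, with $B_t=0$ for $t\notin I$.
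The seed, the coins and $X$ are mutually independent.
If $B_t=0$, then $X'_t=X_t$.
If $B_t=1$, then $X'_t$ is a function of the seed, $X_{\le t}$ and $B_{\le t}$.
\end{definition}

A sleeper neither sees the future nor chooses when it may defect.
A \emph{single-agent} sleeper has access $I_n$ for some $n$.
\emph{Full access} means $I=[T]$, as when each report passes through a compromised relay with probability $\eps$.
We denote a sleeper by its operator
\[
(Lh)(x)=\E[h(X')\mid X=x].
\]

\begin{definition}[Covert sleeper]\label{def:covert}
A sleeper of rate $\eps$ is \emph{covert} if $X'\sim\mu$ and $P(X_t\ne X'_t\mid X')\le2\eps$ for every $t$.
\end{definition}

The first condition says that the reports carry no evidence of an attack.
The second says that they do not reveal where to look for one.

\subsection{Monitors and tasks}

A \emph{monitor} is any procedure that reads $X'$ and returns an alarm $A\in\{0,1\}$.
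It may know $\mu$, use private randomness, and adaptively \emph{audit} up to $m$ true inputs $X_t$.
Its false alarm probability on honest runs is $\alpha$.
Fixed and adaptive control charts are monitors with $m=0$.

A \emph{task} consists of $\mu$ and a loss $\ell(x,z)\in[0,1]$ for giving answer $z\in[c]$ when the true inputs are $x$.
A \emph{design} is a monitor that also returns an answer $Z$, so it specifies the agents' protocol as well as its supervision.
We compare two risks:
\[
\Sec(\eps)=\inf_{\text{designs}}\ \sup_{\text{sleepers}}\Big\{\alpha+\E[\ell(X,Z)(1-A)]\Big\},
\qquad
R_k=\min_{|J|\le k}\ \min_h\ \E\,\ell(X,h(X_J)).
\]
The supremum is over sleepers of rate $\eps$ with full access.
The \emph{secure risk} $\Sec(\eps)$ charges for false alarms and for loss that goes undetected.
These correspond to the two desiderata of \citet{helm}.
The \emph{junta risk} $R_k$ is the best honest performance from $k$ fixed inputs.

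\section{Examples}

Three systems on independent uniform signs illustrate the possibilities.

\paragraph{A system that needs a monitor.}
Let the output be the latest report, unless the mean report exceeds $T^{-1/3}$, in which case the output is $+1$.
For large $T$, a sleeper that reports $+1$ at any fixed rate $\eps$ takes over.
Now raise an alarm whenever the output differs from the latest report.
False alarms have probability $o(1)$, and undetected displacement has probability at most $\eps+o(1)$.

\paragraph{A counter.}
Let the output be the product of the reports.
A \emph{resampling} sleeper reports a fresh independent input whenever its coin is $1$.
It is covert and changes the output with probability $(1-(1-\eps)^T)/2$.

\paragraph{An average.}
Let the output be $T^{-1/2}\sum_tX'_t$, clipped to $[-1,1]$.
Resampling causes a mean squared displacement of at most $2\eps$, and a fixed bias is eventually detected.
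However, a sleeper can draw a plausible final value in secret and steer toward it.
Averaged over the secret, its reports are exactly uniform.
Proposition~\ref{prop:dictate} shows that it misses its target by $O(1/(\eps\sqrt T))$.

A general system may nest counters, averages and lookups to any depth.
We show next that repeated resampling and secret steering are enough to attack all of them.

\section{Theory}\label{sec:theory}

We state the erasure theorem, derive the tradeoff from it, and show that its doubly exponential bound is necessary.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Setup and Assumptions}

\begin{assumption}[Independence]\label{ass:ind}
The inputs are independent and finitely supported, with laws $\mu_1,\dots,\mu_T$.
\end{assumption}

\begin{assumption}[Finite precision]\label{ass:prec}
There is $q\ge2$ such that every possible value of every input has probability at least $1/q$.
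\end{assumption}

The state of the environment may be any function of past inputs, so it may drift and need not be stationary.
Our bounds use
\[
K(x):=(cq)^{64^{\lceil x\rceil}},
\]
which does not depend on $T$.

\begin{lemma}[Invisibility]\label{lem:invisible}
Under a covert sleeper of rate $\eps$, every monitor with $m$ audits raises an alarm with probability at most $\alpha+2m\eps$.
\end{lemma}

\subsection{Covert Erasure}

\begin{theorem}[Covert erasure]\label{thm:erasure}
Suppose Assumptions~\ref{ass:ind} and~\ref{ass:prec} hold.
For every system $f$ and all $\eps,\eta\in(0,1)$, there are a covert sleeper $L$ of rate $\eps$ with full access and a set $J\subseteq[T]$ such that
\[
|J|\le K\!\left(\frac{3}{\eps\eta}\right)
\qquad\text{and}\qquad
\big\|Lf-\E[Lf\mid X_J]\big\|^2\le\eta .
\]
\end{theorem}

For a protocol with $c$ possible outputs, $Lf(x)$ is the distribution of the attacked output when the true inputs are $x$.
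The theorem then says that, given $X_J$, the output is nearly independent of everything else that happened.

The proof (Appendix~\ref{app:erasure}) stacks very slow covert sleepers, which we call layers.
It adds a layer whenever the resulting decrease in $\|Lf\|^2$ is large compared with the layer's rate.
When no such layer remains, resampling layers force $Lf$ to be nearly of low degree.
Steering layers force the latest variable in its orthogonal expansion to lie, for most of the weight, in a small set.
Applying them again locates the second latest variable, and so on.
Each round raises the number of candidates to a constant power, which gives the double exponential.

\subsection{The Learning-Security Tradeoff}

\begin{theorem}[Tradeoff for arbitrary monitors]\label{thm:tradeoff}
Fix a task satisfying Assumptions~\ref{ass:ind} and~\ref{ass:prec}, and let $\eps,\eta\in(0,1)$.
\begin{enumerate}
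\item There is one covert sleeper of rate $\eps$ with full access against which every design with $m$ audits satisfies
\[
\alpha+\E[\ell(X,Z)(1-A)]\ \ge\ R_K-\eta-2m\eps,\qquad K=K\big(3c/(\eps\eta^2)\big).
\]
\item For every $k$, some design with no alarms or audits has expected loss at most $R_k+k\eps$ against every sleeper of rate $\eps$.
\end{enumerate}
Hence, for fixed $m$ and any family of such tasks with common $c$ and $q$,
\begin{equation}\label{eq:identity}
\lim_{\eps\to0}\ \sup_{\text{tasks}}\ \Sec(\eps)\;=\;\lim_{k\to\infty}\ \sup_{\text{tasks}}\ R_k .
\end{equation}
\end{theorem}

A typical family is one learning problem posed at every horizon $T$.
The sleeper in part~1 is chosen before the design, so it succeeds even if the agents and the monitor know its strategy.
In particular, the second conjecture of \citet{helm} fails once sleepers may choose their reports.
Their own sleepers repeat a fixed agenda, and we make no claim about that smaller class.

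We next fix the system and allow only one agent to defect.
Let
\[
V_k(f)=\min_{|J|\le k}\big\|f-\E[f\mid X_J]\big\|^2 .
\]

\begin{definition}[Monitorable family]
A family of systems is \emph{monitorable} if for every $\delta>0$ there is $\eps>0$ such that each member has a monitor satisfying:
\begin{enumerate}
\item \textbf{Adaptivity}: $\alpha\le\delta$.
\item \textbf{Security}: $P\big(|f(X')-f(X)|>\delta,\ A=0\big)\le\delta$ for every single-agent sleeper of rate $\eps$.
\end{enumerate}
\end{definition}

\begin{theorem}[A single sleeper]\label{thm:single}
Suppose Assumptions~\ref{ass:ind} and~\ref{ass:prec} hold.
For every system $f$ and all $\eps,\eta\in(0,1)$, some covert single-agent sleeper of rate $\eps$ achieves
\[
\E|f(X')-f(X)|^2\ \ge\ \frac{V_K(f)-\eta}{N},\qquad K=K\big(12N^2/(\eps\eta^2)\big).
\]
For fixed $c,q,N$ and $m$, a family of systems is monitorable if and only if $\sup_fV_k(f)\to0$ as $k\to\infty$.
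\end{theorem}

In our model, this is the exact regularity condition for the first conjecture of \citet{helm}.
When any monitor works, it suffices to compare the output with a junta approximation and raise an alarm if they disagree.
For finite-state systems the condition is combinatorial.

\begin{corollary}[Finite-state systems]\label{cor:reset}
Let the inputs be i.i.d.\ and finitely supported.
Let $W_t=F(W_{t-1},X_t)$ be an irreducible aperiodic chain on a finite set, with $W_0$ fixed, and let $f_T$ be the indicator vector of $W_T$.
For fixed $N$ and $m$, the family $\{f_T\}$ is monitorable if and only if some finite string of inputs sends all states to the same state.
\end{corollary}

The tradeoff also holds for dependent observations from a Markov environment, with the rate understood as a marginal probability.

\begin{corollary}[Markov environments]\label{cor:markov}
Replace the inputs by the states of a fixed finite, irreducible, aperiodic Markov chain with a fixed initial state.
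Let a sleeper of rate $\eps$ be any online strategy that misreports each state with probability at most $\eps$.
Then Eq.~\eqref{eq:identity} holds, with $m=0$, for every family of tasks on this chain with common $c$.
\end{corollary}

\subsection{The Limit on Secure Memory}

Reading $k$ inputs is safe when $k\ll1/\eps$, and one might expect the true limit to be polynomial in $1/\eps$.
It is doubly exponential.

\begin{theorem}[Optimality]\label{thm:optimal}
For every $\delta\in(0,1/4)$ there is $\kappa>0$ such that, for all sufficiently small $\eps$, some function $\theta:\{\pm1\}^T\to\{\pm1\}$ of uniform inputs has both of the following properties:
\begin{enumerate}
\item $P(\theta(X')\ne\theta(X))\le\delta$ for every sleeper of rate $\eps$, covert or not.
\item Every predictor of $\theta(X)$ from at most $2^{2^{\kappa/\eps}}$ fixed inputs errs with probability at least $1/2-\delta$.
\end{enumerate}
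\end{theorem}

The construction writes early inputs into a large memory and uses later inputs to choose random directions in which to read it.
An online sleeper must corrupt the memory before it knows those directions.

Fix $\delta\in(0,1/4)$ and $m$, and consider binary tasks on uniform bits with $\Sec(\eps)\le\delta$.
By Theorems~\ref{thm:tradeoff} and~\ref{thm:optimal}, the largest $k$ for which such a task can have $R_k\ge1/2-\delta$ is $2^{2^{\Theta(1/\eps)}}$.
Systems that give little weight to each input fail much sooner.

\begin{proposition}[Dictating a stable output]\label{prop:dictate}
Suppose Assumption~\ref{ass:ind} holds and changing one input changes the real function $f$ by at most $\gamma>0$.
For every $\eps\in(0,1)$, some covert sleeper of rate $\eps$ with full access draws a target $Y$ before the run and achieves $\E|f(X')-Y|=\gamma/\eps$.
\end{proposition}

\section{Discussion}

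We characterized the learning that can be protected from slow defection when inputs are independent and of bounded precision.
The obstruction is dependence on many inputs, and it applies to every way of monitoring the reports.

\paragraph{Implications for deployed systems.}
Combining several charts, reading the honest agents' internal states, and keeping the monitor's randomness secret are all covered by our model.
None of them detects a covert sleeper.
Gaining a constant advantage over the false alarm probability requires $\Omega(1/\eps)$ audits of the truth.
Proposition~\ref{prop:dictate} also shows that limiting the weight of each report is not by itself a defense.

\paragraph{Limitations and future work.}
\textit{(i) Size of the bound.} Theorem~\ref{thm:optimal} rules out a general bound that is small at practical rates. Proposition~\ref{prop:dictate} gives a useful bound for one class of systems, and other classes deserve study.
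\textit{(ii) Finite precision.} Some dependence on $q$ is necessary. If the last input is a uniform index and the output is the earlier bit at that index, then displacement has probability at most $2\eps$, although the system is far from every small junta.
\textit{(iii) Dependent inputs.} We treat independent inputs and observed finite Markov chains. We do not treat general hidden environments.
\textit{(iv) Informed sleepers.} Our sleepers know $\mu$ and either the task or the system, and they see past inputs. We do not bound the cost of finding their strategies.
\textit{(v) Bounded outputs.} One attack handles boundedly many quantities or checkpoints. We do not claim erasure at all times simultaneously.

\appendix

\section{Theoretical Results}\label{app:proofs}

\subsection{Standard Properties of Product Spaces}

Under Assumption~\ref{ass:ind}, every function has an orthogonal decomposition $h=\sum_{S\subseteq[T]}h_S$ \citep[Section~8.3]{odonnell}.
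Here $h_S$ lies in the space $\mathcal H_S$ of functions of $x_S$ that have mean zero in each variable of $S$.
We apply this coordinatewise to vector-valued functions.
For disjoint sets, $\mathcal H_{S\cup S'}=\mathcal H_S\otimes\mathcal H_{S'}$.
Moreover,
\[
\E[h\mid X_J]=\sum_{S\subseteq J}h_S,
\qquad
\Delta_th:=\E[h\mid X_{\le t}]-\E[h\mid X_{<t}]=\sum_{\max S=t}h_S .
\]
The degree of $h$ is the largest $|S|$ with $h_S\ne0$.
Under Assumption~\ref{ass:prec}, $\dim\mathcal H_S\le q^{|S|}$.
Hypercontractivity \citep[Theorem~10.21]{odonnell} states that every real $g$ of degree at most $d$ satisfies
\begin{equation}\label{eq:hyper}
\E g^4\le\Lambda\|g\|^4,\qquad\Lambda:=(9q)^d .
\end{equation}
For a covert sleeper $L$, the identity $\E|h(X')|^2=\|h\|^2$ gives
\[
D_L(h):=\|h\|^2-\|Lh\|^2=\E|h(X')-Lh(X)|^2\ \ge0 .
\]
This quantity is additive over the coordinates of $h$.

\subsection{Proof of Lemma~\ref{lem:invisible}}\label{app:twin}

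Define the \emph{twin} of a monitor or design to be the same procedure, with the same private randomness, except that an audit of time $t$ is answered by $X'_t$.
The twin depends only on $X'$ and that randomness, and it agrees with the original on honest runs.
Since $X'\sim\mu$, the twin raises an alarm with probability $\alpha$.

By Definition~\ref{def:covert}, each time audited by the twin has $X_t\ne X'_t$ with probability at most $2\eps$.
If none does, the two procedures run identically.
They therefore agree except with probability $2m\eps$. \qed

\subsection{Constructing Covert Sleepers}

\begin{lemma}[Stacking]\label{lem:stack}
Let $L_1,L_2$ be covert with access $I$ and rates $s_1,s_2$, and let $s_1+s_2\le s\le1$.
Passing the output of $L_1$ through $L_2$, with independent randomness, gives a covert sleeper with access $I$, rate $s$ and operator $L_1L_2$.
\end{lemma}

\begin{proof}
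At each time, the probability that at least one of the two coins is $1$ is at most $s$.
Using the seed, we can therefore generate both from one $\mathrm{Bernoulli}(s)$ coin so that both are $0$ whenever it is.
Thus the stack is a sleeper of rate $s$.

The three sequences form a Markov chain $X\to X'\to X''$ with all marginals equal to $\mu$.
This gives the operator, and also
\[
P(X_t\ne X'_t\mid X'')=\E\big[P(X_t\ne X'_t\mid X')\mid X''\big]\le2s_1 .
\]
Adding $P(X'_t\ne X''_t\mid X'')\le2s_2$ proves covertness.
\end{proof}

The same thinning of coins shows that any sleeper is also a sleeper of every larger rate.

\begin{lemma}[Planting a secret]\label{lem:plant}
Suppose Assumption~\ref{ass:ind} holds and $s\in(0,1]$.
Let $p(y\mid x)>0$ be a conditional density or mass function, and set
\[
p_t(y\mid x_{\le t})=\E[p(y\mid X)\mid X_{\le t}=x_{\le t}],\qquad r_t=p_t/p_{t-1}.
\]
Suppose $r_t\in[1-s,e^s]$ for $t\in I$ and $r_t=1$ for $t\notin I$.
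Then there is a covert sleeper with rate $s$ and access $I$ whose seed contains a variable $Y$ such that $(X',Y)$ has law $\mu(x)p(y\mid x)$.
\end{lemma}

\begin{proof}
Draw $Y\sim p_0$.
Write $r_t(a)$ for the value of $r_t$ at $(Y,X'_{<t},a)$, so that $\sum_a\mu_t(a)r_t(a)=1$.
When $B_t=1$, report $a$ with probability $\mu_t(a)(r_t(a)-1+s)/s$.
Given $Y$ and the past,
\[
P(B_t=0,X'_t=a)=(1-s)\mu_t(a),\qquad P(B_t=1,X'_t=a)=(r_t(a)-1+s)\mu_t(a)
\]
for $t\in I$.
Hence at every time $X'_t$ has conditional law $r_t\mu_t$.
The product over $t$ telescopes to the claimed joint law, and so $X'\sim\mu$.

The displayed probabilities depend on the past only through $X'_{<t}$.
For $t\in I$, it follows that
\[
P(B_t=0\mid Y,X')=(1-s)/r_t\ge(1-s)e^{-s}\ge1-2s. \qedhere
\]
\end{proof}

When $p$ does not depend on $x$, this is the resampling sleeper.
It satisfies $(Lh)_S=(1-s)^{|S\cap I|}h_S$.
The next lemma provides a sleeper for each low-degree function with small martingale increments.

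\begin{lemma}[Steering]\label{lem:steer}
Suppose Assumptions~\ref{ass:ind} and~\ref{ass:prec} hold.
Let $a\in[T+1]$ and $\rho\in(0,1]$.
Let $g$ be a real function of $x_{<a}$, of degree at most $d$, such that
\[
\E g=0,\qquad\|g\|\le1,\qquad\Delta_tg=0\ \text{ for }t\notin I,\qquad\|\Delta_tg\|^2\le\rho^{16}/q\ \text{ for all }t.
\]
There is a covert sleeper $L$ with rate $\rho^4$ and access $I$ such that
\[
\E[h\chi g]\le3\sqrt\Lambda\,\rho+\frac4\rho\sqrt{D_L(h)}
\]
for every real $h$ with $\|h\|\le1$ and every real function $\chi$ of $x_{\ge a}$ with $\|\chi\|=1$.
\end{lemma}

\begin{proof}
Let $G_t=\E[g\mid X_{\le t}]$.
Let $b_t$ be the maximum of $|\Delta_tg|$ over the value of $x_t$, which is a function of $X_{<t}$.
Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ with $|G_t|>1/\rho$ or $b_{t+1}>\rho^3$, and let $\tau=T$ if there is none.
This is a stopping time.

Assumption~\ref{ass:prec} and Eq.~\eqref{eq:hyper} give
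\[
\E b_t^4\le q\,\E(\Delta_tg)^4\le q\Lambda\|\Delta_tg\|^4\le\Lambda\rho^{16}\|\Delta_tg\|^2 .
\]
By Doob's maximal inequality and Markov's inequality,
\[
P(\tau<T)\le\rho^4\,\E g^4+\rho^{-12}\sum_t\E b_t^4\le2\Lambda\rho^4 .
\]
The difference $g-G_\tau$ vanishes when $\tau=T$.
Its $L^4$ norm is at most $2\Lambda^{1/4}$, because $G_\tau$ is a conditional expectation of $g$.
H\"older's inequality gives
\begin{equation}\label{eq:stop}
\|g-G_\tau\|\le2\Lambda^{1/4}(2\Lambda\rho^4)^{1/4}\le3\sqrt\Lambda\,\rho .
\end{equation}

The martingale $M_t=\rho\,G_{t\wedge\tau}/4$ has $M_0=0$, $|M_t|\le1/2$ and $|M_t-M_{t-1}|\le\rho^4/4$.
It moves only at times in $I\cap[1,a)$.
For $y=\pm1$, put $p(y\mid x)=(1+yM_T(x))/2$.
Then $p_t=(1+yM_t)/2$ and $|r_t-1|\le\rho^4/2$.
Let $L$ be the sleeper of Lemma~\ref{lem:plant} with rate $\rho^4$ and access $I\cap[1,a)$.

Its secret has $\E Y=0$ and $\E[Y\mid X']=M_T(X')$, and it is independent of $X$.
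Also $\chi(X')=\chi(X)$, since no report from time $a$ onward is changed.
By Cauchy--Schwarz,
\[
\frac\rho4\,\E[h\chi G_\tau]
=\E[Y\chi(X')h(X')]
=\E\big[Y\chi(X)\big(h(X')-Lh(X)\big)\big]
\le\sqrt{D_L(h)} .
\]
Finally, $\|\chi(g-G_\tau)\|=\|g-G_\tau\|$ by independence, so Eq.~\eqref{eq:stop} bounds $\E[h\chi(g-G_\tau)]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:erasure}}\label{app:erasure}

We prove a statement for an arbitrary partition of the times.
Theorem~\ref{thm:erasure} is the case $N=1$, $I_1=[T]$.

\begin{proposition}\label{prop:core}
Suppose Assumptions~\ref{ass:ind} and~\ref{ass:prec} hold.
Let $f$ be a system and $\eps,\eta\in(0,1)$.
There are covert sleepers $L^1,\dots,L^N$ of rate $\eps$, where $L^n$ has access $I_n$, a set $J$ with $|J|\le K(3N^2/(\eps\eta))$, and an agent $n(S)$ for each $S\not\subseteq J$, such that
\[
\sum_{S\not\subseteq J}\big\|(L^{n(S)}f)_S\big\|^2\le\eta .
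\]
\end{proposition}

Set
\[
d=\lceil3N^2/(\eps\eta)\rceil,\qquad Q=(cq)^{5d},\qquad\rho_j=Q^{-18^j}\quad(0\le j<d).
\]
We have $N/\eta\le d/3$, and $5d^23^d\le2^{7d/2}$ for $d\ge3$.
Therefore
\begin{equation}\label{eq:Q}
14Ndcq^d\sqrt\Lambda/\eta\ \le\ 5d^23^dcq^{3d/2}\ \le\ Q .
\end{equation}
Also $Nq\le Q$, $d\le Q$ and $1/\eps\le\Lambda$.

\paragraph{Step 1: The sleepers.}
Fix an agent $n$.
A \emph{layer} is either resampling on $I_n$ at rate $N/d$, or a sleeper from Lemma~\ref{lem:steer} with $I=I_n$ and $\rho\in\{\rho_0,\dots,\rho_{d-1}\}$.
Start with $u=f$.
While some layer $L$, of rate $s$, has $D_L(u)>s/\eps$, replace $u$ by $Lu$.

Each replacement decreases $\|u\|^2$ by more than $s/\eps$, and $\|f\|^2\le1$.
The rates used thus sum to at most $\eps$.
They lie in a finite set of positive numbers, so the process stops.
By Lemma~\ref{lem:stack}, its result is $u^n=L^nf$ for a covert sleeper $L^n$ with rate $\eps$ and access $I_n$.
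The layer chosen last acts first on the inputs.
We have $\|u^n\|\le1$ and
\begin{equation}\label{eq:stable}
D_L(u^n)\le s/\eps\qquad\text{for every layer $L$ of agent $n$, where $s$ is its rate.}
\end{equation}

\paragraph{Step 2: Large sets.}
For $|S|>d$, choose $n(S)$ with $|S\cap I_{n(S)}|>d/N$.
Resampling by this agent multiplies the squared norm of the $S$ component by at most $e^{-2}$.
Applying Eq.~\eqref{eq:stable} to each agent's resampling layer gives
\begin{equation}\label{eq:high}
\sum_{|S|>d}\big\|u^{n(S)}_S\big\|^2\le\frac{N^2}{(1-e^{-2})d\eps}\le\frac\eta2 .
\end{equation}

\paragraph{Step 3: The set $J$.}
Use the convention $\min\emptyset=T+1$.
For a nonempty set $F$ with $\min F\in I_n$, let
\[
w(F)=\sum_{S:\ S\cap[\min F,\,T]=F}\|u^n_S\|^2 .
\]
The sum is over the sets whose $|F|$ largest elements form $F$.
Hence $\sum_{|F|=j}w(F)\le N$ for each $j\ge1$.
Let $\mathcal F_0=\{\emptyset\}$ and, for $0\le j<d$,
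\[
\mathcal F_{j+1}=\big\{F\cup\{t\}:\ F\in\mathcal F_j,\ t<\min F,\ w(F\cup\{t\})>\rho_j^{16}/q\big\}.
\]
Then $|\mathcal F_{j+1}|\le Nq\rho_j^{-16}\le Q^{16\cdot18^j+1}$, and so
\begin{equation}\label{eq:tree}
|\mathcal F_j|\le Q^{18^j-1}\qquad(0\le j\le d).
\end{equation}
Let $J$ be the union of all sets in these families.
Each nonempty set adds one element to its parent, so
\[
|J|\le d\,Q^{18^d-1}\le(cq)^{5d\cdot18^d}\le(cq)^{64^d}.
\]

Now let $S\not\subseteq J$ with $|S|\le d$.
Take the largest $j$ for which the $j$ largest elements of $S$ form a set $F\in\mathcal F_j$.
Since $S\not\subseteq J$, we have $j<|S|$.
The next element $t$ of $S$ satisfies $w(F\cup\{t\})\le\rho_j^{16}/q$.
Let $n(S)$ be the agent with $t\in I_{n(S)}$.

\paragraph{Step 4: Small sets.}
Fix an agent $n$, a level $j<d$ and $F\in\mathcal F_j$.
Let
\[
\mathcal T=\{t\in I_n:\ t<\min F,\ w(F\cup\{t\})\le\rho_j^{16}/q\}.
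\]
Let $\mathcal S(n,F)$ consist of the sets $F\cup S'$ with $1\le|S'|\le d-j$ and $\max S'\in\mathcal T$.
By Step~3, every $S\not\subseteq J$ with $|S|\le d$ belongs to $\mathcal S(n(S),F)$ for some such $F$.

Let $h$ be one of the $c$ coordinates of $u^n$, and let $\chi$ range over an orthonormal basis of $\mathcal H_F$.
The tensor product structure gives
\[
\sum_{S\in\mathcal S(n,F)}h_S=\sum_\chi\chi\,g_\chi,
\qquad
\sum_{S\in\mathcal S(n,F)}\|h_S\|^2=\sum_\chi\|g_\chi\|^2,
\qquad
\E[h\chi g_\chi]=\|g_\chi\|^2 .
\]
Each $g_\chi$ is a function of $x_{<\min F}$ with mean zero, degree at most $d$ and norm at most $1$.
Its increment $\Delta_tg_\chi$ vanishes unless $t\in\mathcal T$.
For $t\in\mathcal T$, we have $\|\Delta_tg_\chi\|^2\le w(F\cup\{t\})\le\rho_j^{16}/q$.

Lemma~\ref{lem:steer} therefore applies to $g_\chi$ and yields a layer $L$ of agent $n$.
By Eq.~\eqref{eq:stable}, $D_L(h)\le D_L(u^n)\le\rho_j^4/\eps$.
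Hence
\[
\|g_\chi\|^2\le3\sqrt\Lambda\,\rho_j+4\rho_j/\sqrt\eps\le7\sqrt\Lambda\,\rho_j .
\]
Sum over the at most $q^d$ functions $\chi$, the coordinates $h$, the agents and the sets $F$.
By Eqs.~\eqref{eq:tree} and~\eqref{eq:Q},
\[
\sum_{S\not\subseteq J,\ |S|\le d}\big\|u^{n(S)}_S\big\|^2
\le7Ncq^d\sqrt\Lambda\sum_{j<d}|\mathcal F_j|\rho_j
\le\frac{7Ndcq^d\sqrt\Lambda}{Q}\le\frac\eta2 .
\]
Adding Eq.~\eqref{eq:high} proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\paragraph{Step 1: A sleeper for each protocol.}
For a function $f$ from reports to probability vectors on $[c]$, let
\[
\Phi(f,L)=\E\sum_{z\in[c]}\ell(X,z)\,(Lf)_z(X).
\]
This is the expected loss when the answer is drawn from $f(X')$.
Apply Theorem~\ref{thm:erasure} with error $\eta^2/c$.
The function $\E[Lf\mid X_J]$ is a randomized answer based on $X_J$, so its expected loss is at least $R_K$.
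Since $|\ell(x,\cdot)|\le\sqrt c$, Cauchy--Schwarz gives $\Phi(f,L)\ge R_K-\eta$.

\paragraph{Step 2: One sleeper for all protocols.}
Fixing the seed leaves one of finitely many strategies.
The kernels $L(x,x')=P(X'=x'\mid X=x)$ of sleepers with rate $\eps$ and full access therefore form a polytope.
Covertness imposes the linear constraints
\[
\sum_x\mu(x)L(x,x')=\mu(x'),\qquad\sum_{x:\,x_t\ne x'_t}\mu(x)L(x,x')\le2\eps\,\mu(x').
\]
So the covert kernels form a compact convex set, as do the functions $f$.
Since $\Phi$ is bilinear, Step~1 and von Neumann's minimax theorem give a covert $L^*$ with $\Phi(f,L^*)\ge R_K-\eta$ for every $f$.

\paragraph{Step 3: Alarms and audits.}
Run any design against $L^*$, and let $(Z^\circ,A^\circ)$ be the output of its twin from Appendix~\ref{app:twin}.
The answer $Z^\circ$ is a randomized function of $X'$, so Step~2 applies to it.
Thus
\[
\E[\ell(X,Z)(1-A)]\ge\E\,\ell(X,Z^\circ)-P(A^\circ=1)-2m\eps\ge R_K-\eta-\alpha-2m\eps .
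\]
This is part~1.

For part~2, apply an optimal $k$-input rule to $X'_J$ and note that $P(X'_J\ne X_J)\le k\eps$.
To obtain Eq.~\eqref{eq:identity}, write $R$ for its right side.
Since $R_k$ is nonincreasing and $\eta$ is arbitrary, the two parts give
\[
R-2m\eps\le\sup\Sec(\eps)\le\sup R_k+k\eps
\]
for all $k$.
Let $\eps\to0$ and then $k\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

\paragraph{Displacement.}
Apply Proposition~\ref{prop:core} with error $\eta^2/4$.
By Jensen's inequality, the mean squared displacement under $L^n$ is at least $\|f-L^nf\|^2$.
Orthogonality and Cauchy--Schwarz give
\[
\sum_{n=1}^N\|f-L^nf\|^2
\ge\sum_{S\not\subseteq J}\big\|f_S-(L^{n(S)}f)_S\big\|^2
\ge\sum_{S\not\subseteq J}\|f_S\|^2-2\|f\|\cdot\frac\eta2
\ge V_K(f)-\eta .
\]
Some agent accounts for at least a $1/N$ share of the sum.

\paragraph{Necessity.}
Suppose the family is monitorable, and fix $\delta\in(0,1)$.
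Take the corresponding $\eps$, decreased so that $\eps<1$ and $2m\eps\le\delta$.
By Lemma~\ref{lem:invisible}, a covert single-agent sleeper causes an alarm with probability at most $2\delta$.
Security then gives $P(|f(X')-f(X)|>\delta)\le3\delta$.
Displacement never exceeds $2$, so its mean square is at most $13\delta$.
The bound just proved, with $\eta=\delta$, gives $V_K(f)\le(13N+1)\delta$ for every member, with a common $K$.

\paragraph{Sufficiency.}
Choose $k\ge1$ with $\sup_fV_k(f)\le\delta^3/8$, and let $\eps=\delta/(2k)$.
For each $f$, let $\bar f=\E[f\mid X_J]$ attain $V_k(f)$.
Raise an alarm when $|f(X')-\bar f(X')|>\delta/2$.
Markov's inequality gives $\alpha\le\delta/2$.
An undetected displacement above $\delta$ requires either $X'_J\ne X_J$ or $|f(X)-\bar f(X)|>\delta/2$.
Each has probability at most $\delta/2$. \qed

\subsection{Proof of Corollary~\ref{cor:reset}}

If a resetting string exists, the last $k$ inputs contain it with probability tending to $1$ as $k\to\infty$.
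On that event they determine $W_T$.
Hence $\sup_TV_k(f_T)\to0$.

Suppose none exists, and let $\pi_{\min}$ be the smallest stationary probability.
Any $J$ of size at most $k$ misses an interval of length at least $(T-k)/(k+1)$.
Condition on all inputs outside that interval.
For large $T$, every state has conditional probability at least $\pi_{\min}/2$ at the end of the interval.
The remaining inputs do not send all states to one state.
So no value of $W_T$ has conditional probability above $1-\pi_{\min}/2$, and the conditional variance of $f_T$ is at least $\pi_{\min}/2$.
Thus $\sup_TV_k(f_T)\ge\pi_{\min}/2$ for every $k$.
In both cases Theorem~\ref{thm:single} gives the conclusion. \qed

\subsection{Proof of Corollary~\ref{cor:markov}}

The upper bound $R_k+k\eps$ is unchanged.
For the lower bound, call the chain $O$ and represent it by random maps \citep{propp}.
That is, $O_t=X_t(O_{t-1})$, where the values $X_t(o)$ are drawn independently from the transition laws.
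These maps satisfy Assumptions~\ref{ass:ind} and~\ref{ass:prec}, with $q$ depending only on the chain.

A sleeper that sees $O$ can generate $X_t$ online from $(O_{t-1},O_t)$ by drawing the unused values itself.
In particular, the junta risk from $K$ maps is at least the junta risk $R_{2K}$ from $2K$ states.
Let the sleeper apply Theorem~\ref{thm:tradeoff} to the maps at rate $s$ and report $O'_t=X'_t(O'_{t-1})$, with $O'_0=O_0$.
Every design that reads $O'$ is a design that reads $X'$.
Its false alarm probability plus undetected loss is therefore at least $R_{2K}-\eta$.

It remains to bound the rate on states.
Let $\nu_w$ be the probability that a composition of $w$ maps is not constant.
Trajectories from two states move independently until they meet, which they do almost surely, so $\nu_w\to0$.
We have $O'_t=O_t$ if no coin was $1$ in the last $\min(w,t)$ steps and either $t\le w$ or the last $w$ maps compose to a constant.
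Thus $P(O'_t\ne O_t)\le ws+\nu_w$.
For any $\eps>0$, this is at most $\eps$ once $w$ is large and $s$ is small.
Taking suprema over tasks and letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

Choose $\Gamma\ge1$ with $\sum_{n\ge1}(81e^{-\Gamma^2/8})^n\le\delta/3$.
Let $\kappa=\delta^3/(2000\Gamma^2)$, assume $\eps\le\kappa/2$, and put $d=\lfloor2\kappa/\eps\rfloor$.
Set $n_j=2^{2^{d-j}}$ for $0\le j\le d$, so that $n_{j-1}=n_j^2$ and $n_d=2$.
The input consists of consecutive blocks $x^0,\dots,x^d$ of lengths $n_0,\dots,n_d$.

Let $v_0=x^0$.
For $j\ge1$, arrange $v_{j-1}$ as an $n_j\times n_j$ matrix.
Let $H_j$ be its projection, in Frobenius norm, onto the convex set $\{H:\|H\|_{\mathrm{op}}\le\Gamma\sqrt{n_j}\}$.
Set
\[
v_j=H_jx^j/\sqrt{n_j}.
\]
Let $\theta(x)$ be the sign of the first coordinate of $v_d$, with $\mathrm{sign}(0)=1$.

\paragraph{Step 1: Errors accumulate slowly.}
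Fix a sleeper of rate $\eps$, and use primes for quantities computed from its reports.
Let $e_j^2=\E|v'_j-v_j|^2/n_j$, so that $e_0^2\le4\eps$.
Fix $j\ge1$ and abbreviate $n=n_j$, $H=H_j$ and $x=x^j$.
Projection onto a convex set is nonexpansive, so
\[
\E\|H'-H\|_F^2\le n^2e_{j-1}^2 .
\]
Also $\|H\|_F^2$ and $\|H'\|_F^2$ are at most $\Gamma^2n^2$.

Let $a_i,a'_i$ be the columns of $H,H'$, and put $\xi_i=a'_ix'_i-a_ix_i$.
Condition on the seed and on all inputs and coins before position $i$ of the block.
These determine $H$ and $H'$.
The conditional mean of $x_i$ is $0$, and the conditional mean $\beta_i$ of $x'_i$ satisfies $|\beta_i|\le\eps$.
Write
\[
H'x'-Hx=H'\beta+\sum_i(\xi_i-a'_i\beta_i).
\]
The first term has norm at most $\Gamma\eps n$.
The second is a sum of martingale differences, so its mean squared norm is at most
\[
\sum_i\E|\xi_i|^2
\le\sum_i\E\big[|a'_i-a_i|^2+2\eps(|a'_i|^2+|a_i|^2)\big]
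\le n^2(e_{j-1}^2+4\Gamma^2\eps).
\]
Hence $e_j\le\Gamma\eps+(e_{j-1}^2+4\Gamma^2\eps)^{1/2}$.
Induction and the triangle inequality in $\mathbb{R}^2$ give $e_j\le\Gamma j\eps+2\Gamma\sqrt{(j+1)\eps}$.
In particular, $e_d\le6\Gamma\sqrt\kappa$, and Markov's inequality gives
\begin{equation}\label{eq:small}
P\big(|v'_d-v_d|\ge\delta/3\big)\le648\,\Gamma^2\kappa/\delta^2\le\delta/3 .
\end{equation}

\paragraph{Step 2: Projections rarely act on true inputs.}
Run the recursion on $X$ without projections, and condition on $x^1,\dots,x^d$.
The entries of each resulting matrix $\tilde H_j$ are normalized signed sums of disjoint sets of bits of $x^0$.
For unit vectors $y,z$, the form $y^\top\tilde H_jz$ is thus linear in $x^0$ with variance $1$.
By Hoeffding's inequality, it exceeds $\Gamma\sqrt{n_j}/2$ with probability at most $e^{-\Gamma^2n_j/8}$.

The unit sphere of $\mathbb{R}^n$ has a $1/4$-net of size at most $9^n$, and the operator norm is at most twice the maximum of the form over pairs of net points \citep[Chapter~4]{vershynin}.
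By a union bound and the choice of $\Gamma$, the two recursions agree except with probability $\delta/3$.

\paragraph{Step 3: The two properties.}
Let $U$ be the first coordinate of the final vector in the recursion without projections.
Given $x^1,\dots,x^d$, it is a normalized sum of $n_0/2$ independent signs.
As $\eps\to0$, it converges in law to a standard normal, so $P(|U|\le\delta/3)\le\delta/3$ for small $\eps$.
Together with Step~2 and Eq.~\eqref{eq:small}, this proves property~1.

For property~2, note that $n_1=2^{2^{d-1}}\ge2^{2^{\kappa/\eps}}$.
Reveal all of $x^1,\dots,x^d$ and any $n_1$ fixed bits of $x^0$.
Write $U=U_1+U_2$, where $U_1$ collects the revealed terms.
Then $\E U_1^2\le2n_1/n_0\to0$, while $U_2$ is independent of the revealed inputs and asymptotically standard normal.
Hence $\theta(X)$ equals $\mathrm{sign}(U_2)$ except with probability $\delta/3+o(1)$, uniformly in the choice of bits.
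Every predictor from the revealed inputs therefore errs with probability at least $1/2-\delta/3-o(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:dictate}}

Take the Laplace density
\[
p(y\mid x)=\frac{\eps}{2\gamma}\exp\big(-\eps|y-f(x)|/\gamma\big).
\]
Changing $x_t$ changes $p$ by a factor in $[e^{-\eps},e^{\eps}]$.
By independence, the same is true of $p_t$.
Since $p_{t-1}$ is an average of $p_t$ over $x_t$, we have $r_t\in[e^{-\eps},e^\eps]\subseteq[1-\eps,e^\eps]$.
Lemma~\ref{lem:plant} gives a covert sleeper for which $Y-f(X')$ is Laplace with mean absolute value $\gamma/\eps$. \qed

\end{document}
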